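# Doubly Robust Estimation of Global Causal Effects on a Network without Restricted Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the mean outcome under an intervention on an entire network, using one observational realization of that network. Liu, Zhang and Tchetgen Tchetgen (2025) proposed a doubly robust estimator whose propensity branch requires interference to stop at a known distance. We show that their moment function is biased under contagion, and we construct a replacement that also removes the distance restriction. Its weights are signed sums of inverse propensity scores over subsets of small connected sets. For Markov outcomes with summable influence, on any network of bounded degree, the estimator converges at a polynomial rate if either the outcome model or the propensity model is correct. For auto-logistic outcomes this holds up to the tree uniqueness threshold, above which uniform consistency is impossible. Under weak contagion, the estimator is asymptotically normal around the global mean. We also prove that the root-$n$ rate is unattainable without an outcome model, and we determine the loss in the exponent under weak contagion up to a factor depending only on the degree.

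## 1 Introduction

Evaluating a network-wide intervention from a single network faces two obstacles: (i) the assignment of interest is almost never observed, even on a moderately large neighborhood, and (ii) under contagion, an outcome responds to treatments at every distance. An outcome model overcomes both by extrapolation, provided that it is correct. Propensity weighting needs no outcome model, but it is usually paired with the assumption that distant treatments have no effect.

Liu, Zhang and Tchetgen Tchetgen (2025), henceforth LZT, combine these approaches. Their main identification result for a global intervention (Theorem 4.1 and Proposition 4.3) requires either a correct Markov outcome model, or a correct propensity model *together with restricted interference*. It does not cover a central case for chain graph models, in which contagion is present and the outcome model is wrong.

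In this paper, we establish double robustness in that case. We begin by showing that the moment function of LZT needs a correction. Because it evaluates the outcome regression at the neighbors' observed outcomes, it can be biased even when both models are correct (Proposition 2.1).

Next, we prove that each unit's mean outcome is an exponentially convergent sum of terms, each involving only the treatments on a connected set (Theorem 3.1). This requires the Markov property and summable influence, but no parametric form and no homogeneity across units.

We then construct a *connected augmented inverse propensity weighted* (CAIPW) estimator. Our main result, Theorem 4.2, shows that its error is $O_p(n^{-\gamma})$ for a constant $\gamma>0$ whenever

- outcomes are Markov with summable influence, **or** interference is restricted; and
- the outcome model is correct, **or** the propensity model is correct.

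Treatments and covariates may be strongly dependent. A simple modification retains the limit distribution of a given root-$n$ estimator whenever that estimator is valid, and Theorem 4.3 gives central limit theorems for global and local interventions.

Finally, Theorem 4.4 shows that $\gamma=1/2$ is impossible and that the threshold we reach for auto-logistic outcomes is sharp.

**Related Literature.** Tchetgen Tchetgen, Fulcher and Shpitser (2021) and Bhattacharya and Sen (2024, 2025) estimate effects under long-range interference using a correct parametric outcome model. The doubly robust estimators of Ogburn et al. (2024) and Li and Liu (2026) assume a correct local exposure mapping. The minimax theory of Kandiros, Harshaw and Sävje (2026) concerns neighborhood interference.

Leung (2022a) and Leung and Loupos (2022) allow decaying interference and target local exposure effects. Leung (2022b) and Faridani and Niehaus (2022) obtain optimal rates for global effects in spatial settings by randomizing growing clusters. With unit-level assignment, weighting by the propensity of a whole ball is feasible only for balls of $O(\log n)$ units. Even under geometric decay, the resulting bias bound is $\exp(-c\sqrt{\log n})$ on a planar lattice and a negative power of $\log n$ on an expander. We know of no earlier polynomial rate for global effects in chain graph models on general bounded-degree networks without a correct outcome model.

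Several of our tools come from earlier work. Our weights extend the low-order interaction weights of Cortez-Rodriguez, Eichhorn and Yu (2023). The damping device is Barvinok's (2016) interpolation method, and Patel and Regts (2017) used connected subgraphs to make that method run in polynomial time. Our expansion starts from the sphere recursion of Anand and Jerrum (2022), under a condition similar to the aggregate spatial mixing of Mossel and Sly (2013). Shao and Sun (2021) and Shao and Shi (2026) derive the related property of zero-freeness from contraction and from coupling independence, respectively.

Section 2 gives the setup and the counterexample. Section 3 states the Markov assumptions and the expansion. Section 4 contains the main results, and Section 5 concludes. Proofs are in the supplementary material.

## 2 Setup

We observe $(Y_i,A_i,L_i)$ for $i\in[n]$, with outcome $Y_i\in[-1,1]$, treatment $A_i\in\{0,1\}$ and covariates $L_i$. The network is known and has degrees at most $\Delta$, where $\Delta\ge2$. Write $d(i,j)$ for graph distance, and $\mathcal N(i;s)$ and $\mathcal N^\partial(i;s)$ for the ball and sphere of radius $s$. Thus $|\mathcal N(i;s)|\le\Delta^{s+1}$. For a fixed $K\ge1$, let $\mathcal N_i=\mathcal N(i;K)$.

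All probabilities and expectations are conditional on $\mathbf L$, which we suppress. All bounds in the assumptions are uniform in $n$ unless stated otherwise.

**Assumption 2.1 (Consistency).** $\mathbf Y=\mathbf Y(\mathbf A)$.

**Assumption 2.2 (Conditional Ignorability).** Given $\mathbf L$, $\mathbf A$ is independent of $\mathbf Y(\mathbf z)$ for each $\mathbf z\in\{0,1\}^n$.

**Assumption 2.3 (Local Positivity).** Every assignment has positive probability, and $\epsilon\le \mathrm P(A_i=1\mid\mathbf A_{-i})\le1-\epsilon$ for some $\epsilon\in(0,1/2]$.

Under these assumptions, $m_i(\mathbf z):=\mathrm E[Y_i\mid\mathbf A=\mathbf z]=\mathrm E[Y_i(\mathbf z)]$. For a fixed assignment $\mathbf a$, the global and local targets are
$$
\mu_n=\frac1n\sum_i\mathrm E[Y_i(\mathbf a)],\qquad 
\mu_n^{\rm loc}=\frac1n\sum_i\mathrm E[Y_i(\mathbf a_{\mathcal N_i},\mathbf A_{-\mathcal N_i})].
$$
For $U\subseteq[n]$, put $\pi_U=\mathrm P(\mathbf A_U=\mathbf a_U\mid\mathbf A_{-U})\ge\epsilon^{|U|}$ and $R_Uf(\mathbf z)=f(\mathbf a_U,\mathbf z_{-U})$. Then
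$$
\mathrm E\left[\frac{1\{\mathbf A_U=\mathbf a_U\}}{\pi_U}f(\mathbf A)\,\Big|\,\mathbf A_{-U}\right]=R_Uf(\mathbf A).\tag{1}
$$

The moment function of LZT is
$$
\frac{1\{\mathbf A_{\mathcal N_i}=\mathbf a_{\mathcal N_i}\}}{\pi_{\mathcal N_i}}(Y_i-\beta_i)+\beta_i,\qquad 
\beta_i=\mathrm E[Y_i\mid\mathbf Y_{-i},\mathbf A_{\mathcal N_i}=\mathbf a_{\mathcal N_i},\mathbf A_{-\mathcal N_i}].\tag{2}
$$

**Proposition 2.1.** There is a model satisfying Assumptions 2.1–2.3, both Markov properties of LZT and restricted interference, in which the mean of (2) differs from $\mathrm E[Y_i(\mathbf a)]=\mathrm E[Y_i(\mathbf a_{\mathcal N_i},\mathbf A_{-\mathcal N_i})]$.

Theorems 2.1 and 4.1 of LZT therefore fail as stated. In the last term of (2), $\mathbf Y_{-i}$ follows its observed law rather than its law under the intervention.

For the local target, a remedy already appears in their appendix (Theorem C.1). Given working functions $\widetilde m_i$ and $\widetilde\pi$, set
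$$
W_i^{\rm loc}=\frac{1\{\mathbf A_{\mathcal N_i}=\mathbf a_{\mathcal N_i}\}}{\widetilde\pi_{\mathcal N_i}}\{Y_i-\widetilde m_i(\mathbf A)\}+\widetilde m_i(\mathbf a_{\mathcal N_i},\mathbf A_{-\mathcal N_i}).\tag{3}
$$
By (1), the average of (3) has mean $\mu_n^{\rm loc}$ if either working function is correct. Under contagion, however, $\mu_n^{\rm loc}$ and $\mu_n$ generally differ.

## 3 The Markov Properties and a Connected Expansion

**Assumption 3.1 (Markov Property).**

(i) Given $\mathbf A=\mathbf z$, $\mathbf Y$ has a density $p(\mathbf y\mid\mathbf z)$ with respect to a product $\bigotimes_i\nu_i$ of probability measures. The density is bounded away from $0$ and $\infty$ by constants that may depend on $n$. The conditional density $p(y_i\mid\mathbf y_{-i},\mathbf z)$ involves only the coordinates of $(\mathbf y,\mathbf z)$ in $\mathcal N(i;1)$.

(ii) $\mathrm P(A_i=1\mid\mathbf A_{-i})$ involves only the treatments of the neighbors of $i$.

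Conditional laws are always computed from these densities. For $i\ne j$, define the *influence* $c_{ij}$ as the supremum of the total variation distance between two conditional laws of $Y_i$ given $(\mathbf Y_D,\mathbf A)$. The supremum is over all $D$ with $j\in D$ and $i\notin D$, and all pairs of conditioning values that differ only in $y_j$. Put $c_{ii}=0$.

**Assumption 3.2 (Summable Influence).** Every row sum and every column sum of $(c_{ij})$ is at most $M$, where $0<M<\infty$.

The constant $M$ may be arbitrarily large. A leading example is the auto-logistic model
$$
p(\mathbf y\mid\mathbf z)\propto\exp\Big\{\sum_ih_i(\mathbf z_{\mathcal N(i;1)})y_i+\sum_{\{i,j\}:\,d(i,j)=1}J_{ij}(z_i,z_j)y_iy_j\Big\},\qquad\mathbf y\in\{-1,1\}^n.\tag{4}
$$

**Proposition 3.1.** Let the $h_i$ be arbitrary, let $|J_{ij}|\le\beta$, and put $\omega=\tanh\beta$. If $(\Delta-1)\omega<1$, then (4) satisfies Assumptions 3.1(i) and 3.2 with
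$$M=\frac{\beta\Delta(1+\omega)}{1-(\Delta-1)\omega}.$$
If, in addition, $h_i$ and $J_{ij}$ have two uniformly bounded derivatives in a parameter $\theta$, so does $m_i$.

Let $\mathcal C_i$ be the family of connected sets of units containing $i$. For $\lambda>0$ and a function $f$ of the treatments, define
$$
\|f\|_{i,\lambda}=\inf\Big\{\sum_{S\in\mathcal C_i}e^{\lambda|S|}\|f_S\|_\infty:\ f(\mathbf z)=\sum_{S\in\mathcal C_i}f_S(\mathbf z_S)\Big\}.
$$

**Theorem 3.1 (Connected Expansion).** Under Assumptions 3.1(i) and 3.2, there are $\lambda>0$ and $B<\infty$, depending only on $(\Delta,M)$, such that $\|m_i\|_{i,\lambda}\le B$ for all $i$. If $M\le16^{-\Delta}$, we may take
$$\lambda=\frac{\log(1/M)}{2\Delta(\Delta+1)}.\tag{5}$$

From now on $\lambda$ denotes this constant, with the choice (5) whenever it applies.

**Remark 3.1.** The terms decay exponentially in the *number of units* involved, which is much stronger than decay in the radius. Inverse propensity scores and the number of connected sets both grow only exponentially in that same number. Balancing the decay against the growth gives a polynomial rate.

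## 4 Main Results

We first present a moment function for the global mean. We then study the corresponding estimator and the limits on any estimator.

### 4.1 Identification for Global Intervention

Our results also cover restricted interference, in the following form.

**Assumption 4.1 (Restricted Interference).** For each $i$, $m_i(\mathbf z)$ depends only on $\mathbf z_{\mathcal N_i}$, and $\sum_j|\mathrm{Cov}(Y_i,Y_j\mid\mathbf A)|\le M+1$.

For an integer $k\ge1$, let $\mathcal T_{i,k}$ consist of all subsets of members of $\mathcal C_i$ that have at most $k$ units. Define
$$
w_{i,k}=\sum_{T\in\mathcal T_{i,k}}q_{|T|}\sum_{U\subseteq T}(-1)^{|T\setminus U|}\,\frac{1\{\mathbf A_U=\mathbf a_U\}}{\pi_U}.\tag{6}
$$
The damping factors $q_t\in[0,1]$ are chosen as follows. If $\lambda\ge3$, take $q_t=1$. If $\lambda<3$, take
$$
q_t=\mathrm P(\chi_1+\dots+\chi_t\le\ell),\qquad\ell=\lfloor\lambda^2k/16\rfloor,
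$$
where the $\chi_j$ are independent positive integer variables with generating function
$$
\phi(s)=-\tfrac\lambda5\log\{1-(1-e^{-5/\lambda})s\}.
$$

Let $\widetilde w_{i,k}$ be (6) computed from positive working propensities $\widetilde\pi_U$. The CAIPW moment function is
$$
W_{i,k}=\widetilde w_{i,k}\{Y_i-\widetilde m_i(\mathbf A)\}+\widetilde m_i(\mathbf a).\tag{7}
$$

**Theorem 4.1 (Identification).** Suppose Assumptions 2.1–2.3 hold, together with either Assumptions 3.1(i) and 3.2, or Assumption 4.1. Let $\|\widetilde m_i\|_{i,\lambda}\le B$. If $\widetilde m_i=m_i$, or if $\widetilde\pi_U=\pi_U$ for all $U$, then
$$
\big|\mathrm E[W_{i,k}]-\mathrm E[Y_i(\mathbf a)]\big|\le Ce^{-\kappa k}.
$$
The left side is zero in the first case. The constant $C$ depends only on $(\Delta,M,K)$. The constant $\kappa\in(0,\lambda]$ depends only on $\lambda$, and $\kappa=\lambda/2$ if $\lambda\ge3$.

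**Remark 4.1.** By (1), the term of (6) indexed by $U$ identifies the local mean $\mathrm E[Y_i(\mathbf a_U,\mathbf A_{-U})]$. The theorem thus recovers the global mean from a signed combination of local means of the kind introduced by LZT.

### 4.2 CAIPW Estimators

We use parametric auto-models indexed by $\vartheta=(\theta,\eta)$, which ranges over a fixed open convex subset of a Euclidean space.

**Assumption 4.2 (Working Models).**

(i) For each $\theta$, the working outcome law satisfies Assumptions 3.1(i) and 3.2 and has means $m_i(\mathbf z;\theta)$. For each $\eta$, the working treatment law satisfies Assumptions 2.3 and 3.1(ii).

(ii) The functions $m_i(\mathbf z;\theta)$ and $\mathrm P_\eta(A_i=1\mid\mathbf A_{-i})$ have two uniformly bounded derivatives in the parameters.

(iii) The estimator satisfies $\widehat\vartheta=\vartheta_n+O_p(n^{-1/2})$ for nonrandom $\vartheta_n=(\theta_n,\eta_n)$ in a fixed compact subset of the parameter set.

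Proposition 3.1 verifies the outcome parts of (i) and (ii) for auto-logistic models. We call the outcome model *correct* if $m_i(\cdot\,;\theta_n)=m_i$ for all $i$. We call the propensity model *correct* if $\mathrm P_{\eta_n}$ is the law of $\mathbf A$.

Let $W_{i,k}(\vartheta)$ be (7) computed from the working models. The estimator is
$$
\widehat\mu_k=\frac1n\sum_{i=1}^nW_{i,k}(\widehat\vartheta).
$$
Define $\widehat\mu^{\rm loc}$ from (3) in the same way.

### 4.3 Asymptotic Properties of the CAIPW Estimator

Put
$$
\Gamma=\frac{3\Delta^2}\epsilon,\qquad\tau=1+\log\Gamma+\Big(1+\frac{\log\Gamma}\lambda\Big)\log\Delta,\qquad
\gamma=\frac\kappa{2(\kappa+\tau)},\qquad k_n=\Big\lceil\frac{\log n}{2(\kappa+\tau)}\Big\rceil.
$$

**Theorem 4.2 (Double Robustness for Global Intervention).** Suppose Assumptions 2.1–2.3 and 4.2 hold, together with either Assumptions 3.1(i) and 3.2, or Assumption 4.1. If the outcome model or the propensity model is correct, then
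$$
\widehat\mu_{k_n}-\mu_n=O_p(n^{-\gamma}).
$$
If the treatment law is known and satisfies Assumption 3.1(ii), the choice $\widetilde m_i=0$ gives $\mathrm E|\widehat\mu_{k_n}-\mu_n|\le Cn^{-\gamma}$, with $C$ depending only on $(\Delta,M,\epsilon,K)$.

No mixing condition is placed on the treatments or covariates. Each weight has at most $\Gamma^{k_n}=O(\sqrt n)$ terms, and the weights can be computed in polynomial time.

**Corollary 4.1.** Under the conditions of Theorem 4.2, the interval $\mathcal I_n=[\widehat\mu_{k_n}\pm n^{-\gamma}\log n]$ contains $\mu_n$ with probability tending to one. For any estimator $\widetilde\mu$, let $\widetilde\mu^\dagger$ be the point of $\mathcal I_n$ nearest to $\widetilde\mu$. Then $\widetilde\mu^\dagger-\mu_n=O_p(n^{-\gamma}\log n)$. Moreover, $\mathrm P(\widetilde\mu^\dagger=\widetilde\mu)\to1$ whenever $\widetilde\mu-\mu_n=O_p(n^{-1/2})$.

For example, take the auto-g-computation estimator $\widetilde\mu=n^{-1}\sum_im_i(\mathbf a;\widehat\theta)$. When the outcome model is correct, $\widetilde\mu^\dagger$ has the same root-$n$ rate and limit distribution. When only the propensity model is correct, it still converges at a polynomial rate.

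Asymptotic normality uses two further conditions.

**Assumption 4.3.** (i) The influences among the treatments, defined like $c_{ij}$, have row and column sums at most $M'$. (ii) We have $\widehat\vartheta-\vartheta_n=n^{-1}\sum_i\mathrm{IF}_i+O_p(n^{-3/4})$, where the $\mathrm{IF}_i$ are uniformly bounded functions of the data on $\mathcal N(i;1)$ and $\sum_i\mathrm E[\mathrm{IF}_i]=0$.

Define
$$
G_n=\frac1n\sum_i\mathrm E[\partial_\vartheta W_{i,k}(\vartheta_n)],\qquad
\Lambda_n=\frac1n\mathrm{Var}\Big(\sum_i\{W_{i,k}(\vartheta_n)+G_n^\top\mathrm{IF}_i\}\Big),
$$
and define $\Lambda_n^{\rm loc}$ likewise from (3).

**Theorem 4.3 (CLT).** Suppose Assumptions 2.1–2.3, 3.1, 3.2, 4.2 and 4.3 hold, and one of the two models is correct. There are positive constants $c_0=c_0(\Delta,\epsilon,\max\{M,M',1\})$ and $M_0=M_0(\Delta,\epsilon,M')$ such that the following hold with $k=\lceil c_0\log n\rceil$.

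(i) We have $\Lambda_n=O(n^{1/4})$. If $\liminf\Lambda_n>0$, then
$$
\sqrt{n/\Lambda_n}\,(\widehat\mu_k-\mu_n-b_n)\xrightarrow{d}N(0,1),
$$
where $b_n=0$ if the outcome model is correct and $b_n=O(e^{-\kappa k})$ otherwise.

(ii) If $M\le M_0$, the limit in (i) holds with $b_n$ replaced by $0$, whichever model is correct.

(iii) For every $M$, $\Lambda_n^{\rm loc}=O(1)$. If $\liminf\Lambda_n^{\rm loc}>0$, then $\sqrt{n/\Lambda_n^{\rm loc}}\,(\widehat\mu^{\rm loc}-\mu_n^{\rm loc})\xrightarrow{d}N(0,1)$.

Part (iii) restores root-$n$ double robustness for the local target of LZT. Part (ii) gives doubly robust asymptotic normality for the global target when interference has unbounded range.

**Remark 4.2.** The bounds are uniform in $\mathbf a$, and the proofs allow each unit its own target assignment. They are also unaffected by averaging $W_{i,k}$ over an allocation law or taking differences of such averages. The results therefore apply to allocation-specific direct and spillover effects.

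### 4.4 Limits of Double Robustness

Let the $A_i$ be independent Bernoulli$(\epsilon)$ variables with $\epsilon$ known, and let $\mathbf a=\mathbf 1$. For each network, consider the minimax value of $\mathrm E|\widehat\mu-\mu_n|$ over all estimators and all outcome laws satisfying Assumptions 3.1(i) and 3.2. Let $\mathcal R_n$ be its maximum over networks on $n$ units with degrees at most $\Delta$, and put
$$\gamma^*=\liminf_{n\to\infty}\frac{\log(1/\mathcal R_n)}{\log n}.$$

**Theorem 4.4 (Lower Bounds).**

(i) For every $M>0$, $0<\gamma\le\gamma^*<1/2$. If $M\le e^{-6\Delta(\Delta+1)}$, then
$$
\frac12\,\frac{\log(1/\epsilon)}{\log(1/M)}\ \le\ \frac1{\gamma^*}-2\ \le\ \frac1\gamma-2\ \le\ C_\Delta\frac{\log(1/\epsilon)}{\log(1/M)},
$$
where $C_\Delta$ depends only on $\Delta$.

(ii) If $(\Delta-1)\tanh\beta>1$, there is a sequence of $\Delta$-regular networks on which no estimator of $\mu_n$ is uniformly consistent over the models (4) with $J_{ij}=\beta$ and $h_i=\theta z_i$, $|\theta|\le1$.

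By (i), no doubly robust estimator can have a uniform root-$n$ rate once restricted interference is dropped. By (ii), the threshold in Proposition 3.1 cannot be raised, even with a correct one-parameter outcome model.

## 5 Conclusion

Restricted interference is not needed for doubly robust estimation of global effects in chain graph models. Summable influence suffices for a polynomial rate, and some loss relative to root-$n$ is unavoidable.

Our results assume bounded outcomes and degrees, condition on covariates, and use a known bound $M$. The exponent $\gamma$ tends to $1/2$ as $M\to0$, but it is very small for large $M$, where we do not know the optimal exponent. In that range we provide only the conservative interval of Corollary 4.1. We have not constructed an estimator of $\Lambda_n$, treated the critical case $(\Delta-1)\tanh\beta=1$, or studied finite-sample performance.

# Supplementary Material

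## A Mathematical Proofs

Below, $C$ denotes a constant independent of $n$, $k$ and the unit. We repeatedly use the following consequence of Assumption 3.1(i).

**(M)** The law of $\mathbf Y_U$ given $\mathbf Y_{-U}$ and $\mathbf A$ involves only coordinates in $U$ or adjacent to $U$.

Indeed, changing the coordinates of $U$ one at a time writes $p(\mathbf y'_U,\mathbf y_{-U}\mid\mathbf z)/p(\mathbf y\mid\mathbf z)$ as a product of ratios of single-unit conditional densities. The same holds for treatments under Assumption 3.1(ii).

### A.1 Proof of Proposition 2.1

Take two adjacent units with independent fair treatments. Let the potential outcomes be independent of $\mathbf A$, with
$$\mathrm P(\mathbf Y(\mathbf z)=\mathbf y)\propto\exp(\beta y_1y_2+z_1y_1+z_2y_2),\qquad\mathbf y\in\{-1,1\}^2,\quad\beta>0.$$
Since $\mathcal N_1=\mathcal N_2=\{1,2\}$, all the stated assumptions hold.

For $\mathbf a=(0,0)$, symmetry gives $\mathrm E[Y_1(\mathbf a)]=0$. In (2), $\beta_1=Y_2\tanh\beta$ and the weighted residual has mean zero. Hence (2) has mean $\mathrm E[Y_2]\tanh\beta$. This is positive, because
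$$\mathrm E[Y_2\mid\mathbf A=\mathbf z]=\tanh\{z_2+\operatorname{artanh}(\tanh\beta\tanh z_1)\}$$
vanishes at $\mathbf z=(0,0)$ and is positive otherwise. Independent copies of the pair give the same bias for every even $n$. ∎

### A.2 Proof of Proposition 3.1

The Markov property is immediate. For the influences we use the telescoping argument of Weitz (2006).

Fix $\mathbf z$. Let $x_i$ be half the log odds of $Y_i=1$, and let $v_1,\dots,v_p$ be the neighbors of $i$. Switching the value of $y_i$ seen by one neighbor at a time gives
$$
x_i=h_i+\sum_{t=1}^p\operatorname{artanh}\big(\tanh J_{iv_t}\,\tanh x^{(t)}\big).\tag{8}
$$
Here $x^{(t)}$ is half the log odds at $v_t$ in a modified model: $i$ is deleted, and $J_{iv_s}$ is added to $h_{v_s}$ for $s<t$ and subtracted for $s>t$.

Each summand has derivative at most $\omega$ in absolute value with respect to $x^{(t)}$. By induction on the number of units, $|\partial x_i/\partial h_v|\le\sigma_{iv}$, where $\sigma_{iv}$ is the sum of $\omega^{\rm length}$ over self-avoiding paths from $i$ to $v$. The matrix $\sigma$ is symmetric, with row sums at most $(1+\omega)/\{1-(\Delta-1)\omega\}$.

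Conditioning on $\mathbf Y_D$ deletes $D$ and shifts the fields. Changing $y_j$ shifts each adjacent field by at most $2\beta$. Since $\mathrm P(Y_i=1)=(1+\tanh x_i)/2$, we obtain $c_{ij}\le\beta\sum_{v:\,d(v,j)=1}\sigma_{iv}$. This gives the stated $M$.

For the derivatives, note that every field arising in the recursion is an original field plus at most $\Delta$ terms $\pm J$. After the first step, each sum in (8) has at most $\Delta-1$ terms. Let $u_1$ and $u_2$ be the suprema of the absolute first and second $\theta$-derivatives of the half log odds at these later steps. They are finite for each $n$, and (8) gives
$$u_1\le C+(\Delta-1)\omega u_1,\qquad u_2\le C(1+u_1)^2+(\Delta-1)\omega u_2.$$
Both are therefore uniformly bounded. One more use of (8) bounds the derivatives of $m_i=\tanh x_i$. ∎

### A.3 Proof of Theorem 3.1

**Step 1: a recursion for conditional laws.** Consider pairs $u=(i,D)$ with $i\notin D$. A *$u$-kernel* $H$ assigns measurably to each $(\mathbf z,\mathbf y_D)$ a finite signed measure in $y_i$. Let $\|H\|$ be the supremum of its total variation norm, so that probability kernels have norm one. Call $H$ *centered* if its total mass is always zero. Let $P_u$ be the conditional law of $Y_i$ given $(\mathbf A,\mathbf Y_D)$.

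Put $r=\lceil8M\rceil$. Spheres of different radii are disjoint, so each $i$ has a radius $r_i\in\{1,\dots,r\}$ with
$$\sum_{v\in\mathcal N^\partial(i;r_i)}c_{iv}\le\frac18.$$
List $\mathcal N^\partial(i;r_i)\setminus D$ as $v_1,\dots,v_p$, where $p\le\bar p:=\Delta^r$. Put $D_t=D\cup\{v_1,\dots,v_t\}$ and $u_t=(v_t,D_{t-1})$. For $u_t$-kernels $H_t$, define the $u$-kernel
$$
\Phi_u(H_1,\dots,H_p)=H_1\cdots H_pP_{(i,D_p)}:=\int H_1(dy_{v_1})\cdots\int H_p(dy_{v_p})\,P_{(i,D_p)}.
$$
This map is multilinear, and $\|\Phi_u(H_1,\dots,H_p)\|\le\prod_t\|H_t\|$. By (M), applied to $\mathcal N(i;r_i-1)\setminus D$, the kernel $P_{(i,D_p)}$ involves only the treatments in $\mathcal N(i;r)$.

The tower property gives $P_{u_t}P_{(i,D_t)}=P_{(i,D_{t-1})}$. A centered measure is half its norm times a difference of probability measures. Hence
$$
\|\xi P_{(i,D_t)}\|\le c_{iv_t}\|\xi\|\quad\text{for every centered }u_t\text{-kernel }\xi.\tag{9}
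$$
For probability kernels $H_t$ and $0\le s\le p$, telescoping gives
$$
H_{s+1}\cdots H_pP_{(i,D_p)}-P_{(i,D_s)}=\sum_{t>s}H_{s+1}\cdots H_{t-1}(H_t-P_{u_t})P_{(i,D_t)}.
$$
By (9),
$$
\|H_{s+1}\cdots H_pP_{(i,D_p)}-P_{(i,D_s)}\|\le\tfrac18\max_t\|H_t-P_{u_t}\|.\tag{10}
$$

Define $H_u^0=\nu_i$ and $H_u^{m+1}=\Phi_u(H^m_{u_1},\dots,H^m_{u_p})$. By (10), $\|H_u^m-P_u\|\le2\cdot8^{-m}$. By induction, $H_u^m$ involves only the treatments in $\mathcal N(i;mr)$.

**Step 2: expansion around a fixed iterate.** Put $x=1/(8\bar p^2)$, and fix $m$ such that $\rho:=2\cdot8^{-m}\le x/16$. Put $V=\Delta^{(m+1)r+1}$ and $\lambda=(\log2)/V$. Let $\xi_u^b=H_u^{m+b}-H_u^m$.

We claim that, for every $b\ge0$ and every $u=(i,D)$,
$$
\xi_u^b=\sum_{S\in\mathcal C_i}\xi_{u,S}^b,\qquad\sum_Se^{\lambda|S|}\|\xi_{u,S}^b\|\le x,\tag{11}
$$
where $\xi^b_{u,S}$ is a centered $u$-kernel involving only the treatments in $S$. Its dependence on $\mathbf y_D$ is unrestricted.

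The claim is trivial for $b=0$. Assume it for $b$. By multilinearity,
$$
\xi_u^{b+1}=(H_u^{m+1}-H_u^m)+\sum_{\emptyset\ne J\subseteq[p]}\Phi_u\big(\xi^b_{u_t}\text{ in slots }t\in J,\ H^m_{u_t}\text{ in the other slots}\big).\tag{12}
$$
Insert (11) in each slot $t\in J$, with sets $S_t\in\mathcal C_{v_t}$. Every resulting term is centered, since its mass is the product of the constant masses of its factors. It involves only the treatments in
$$\mathcal N(i;(m+1)r)\cup\bigcup_{t\in J}S_t.$$
This set belongs to $\mathcal C_i$ and has at most $V+\sum_{t\in J}|S_t|$ units. The norms satisfy the following bounds.

- The first term of (12) has norm at most $2\rho$.
- For $J=\{t\}$, (10) shows that the product to the right of slot $t$ is within $\rho$ of $P_{(i,D_t)}$. By (9), the term has norm at most $(c_{iv_t}+\rho)\|\xi^b_{u_t,S_t}\|$.
- For $|J|\ge2$, the term has norm at most $\prod_{t\in J}\|\xi^b_{u_t,S_t}\|$.

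Since $\bar px\le1$, we have $\sum_{|J|\ge2}x^{|J|}\le(\bar px)^2=x/8$. The weighted sum of all the norms is therefore at most
$$
e^{\lambda V}\Big\{2\rho+\Big(\frac18+\bar p\rho\Big)x+\frac x8\Big\}\le2\Big(\frac x8+\frac x4+\frac x8\Big)=x.
$$
This proves (11).

Now take $u=(i,\emptyset)$. The functions $\int y\,H_u^{m+b}(dy)$ have $\|\cdot\|_{i,\lambda}$-norm at most $e^{\lambda V}+x\le3$, and they converge to $m_i$ as $b\to\infty$. They lie in the finite-dimensional space of functions of the treatments in the component of $i$, on which $\|\cdot\|_{i,\lambda}$ is a norm. Hence $\|m_i\|_{i,\lambda}\le3$.

**Step 3: weak contagion.** Suppose $M\le16^{-\Delta}$, so that $r=1$. Repeat Step 2 with $m=0$, $V=\Delta+1$, $x=M^{-1/\Delta}-1$ and $\lambda$ as in (5).

The first term of (12) has norm at most $2$. For any other term, let $t=\max J$. The slots to the right of $t$ contain the fixed measures $\nu_v$. Their product with $P_{(i,D_p)}$ therefore changes by at most $c_{iv_t}\le M$ in total variation distance when $y_{v_t}$ changes. As in (9), the term has norm at most $M\prod_{s\in J}\|\xi^b_{u_s,S_s}\|$.

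The weighted sum is at most
$$e^{\lambda V}\{2+M(1+x)^\Delta\}=3M^{-1/(2\Delta)}\le x,$$
because $M^{-1/(2\Delta)}\ge4$. Thus (11) holds again, and $B=e^\lambda+x$ suffices. ∎

### A.4 Proof of Theorem 4.1

If $\widetilde m_i=m_i$, the residual in (7) has conditional mean zero given $\mathbf A$, and the result follows.

For the other case, define
$$
\nabla_T=\prod_{j\in T}(R_{\{j\}}-I)=\sum_{U\subseteq T}(-1)^{|T\setminus U|}R_U,\qquad Q_{i,k}=\sum_{T\in\mathcal T_{i,k}}q_{|T|}\nabla_T.
$$
Let $g_i=m_i-\widetilde m_i$. If the propensities are correct, (1) gives
$$\mathrm E[W_{i,k}]-m_i(\mathbf a)=\mathrm E[Q_{i,k}g_i(\mathbf A)]-g_i(\mathbf a).$$
Under Assumptions 3.1(i) and 3.2, Theorem 3.1 bounds $\|m_i\|_{i,\lambda}$. Under Assumption 4.1, $\|m_i\|_{i,\lambda}\le\exp(\lambda\Delta^{K+1})$. In both cases $\|g_i\|_{i,\lambda}\le C$, and Lemma A.1 completes the proof. ∎

### A.5 Proof of Theorem 4.2 and Corollary 4.1

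**Bounds on the weights.** A member of $\mathcal C_i$ of size $s$ is the range of a walk of length $2(s-1)$ from $i$, obtained by traversing a spanning tree. Hence at most $\Delta^{2k}$ members have size at most $k$. Each contains at most $3^k$ pairs $U\subseteq T$. It follows that $|w_{i,k}|\le\Gamma^k$ for every $\eta$.

Next, write
$$
\frac1{\pi_U(\eta)}=\sum_{\mathbf z_U}\frac{\mathrm P_\eta(\mathbf z_U,\mathbf A_{-U})}{\mathrm P_\eta(\mathbf a_U,\mathbf A_{-U})}.
$$
Each ratio is a product of at most $|U|$ single-unit odds or their reciprocals, whose logarithms have two bounded derivatives. Thus $w_{i,k}$ involves only the treatments in $\mathcal N(i;k)$, and
$$
W_{i,k}(\vartheta)\text{ and its first two derivatives are bounded by }Ck^2\Gamma^k.\tag{13}
$$
Replacing $\widehat\vartheta$ by $\vartheta_n$ therefore changes $\widehat\mu_k$ by $O_p(k^2\Gamma^kn^{-1/2})$.

**Decomposition.** Evaluate the weights at $\eta_n$ and put $g_i=m_i-m_i(\cdot\,;\theta_n)$. Then
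$$
\frac1n\sum_iW_{i,k}(\vartheta_n)-\mu_n=\underbrace{\frac1n\sum_iw_{i,k}\{Y_i-m_i(\mathbf A)\}}_{\mathcal D_1}+\underbrace{\frac1n\sum_i\{w_{i,k}g_i(\mathbf A)-g_i(\mathbf a)\}}_{\mathcal D_2}.
$$
Under Assumption 3.2, for $i\ne j$ and fixed $\mathbf A$, the variable $\mathrm E[Y_i\mid Y_j,\mathbf A]$ ranges over an interval of length at most $2c_{ij}$. Hence $|\mathrm{Cov}(Y_i,Y_j\mid\mathbf A)|\le c_{ij}$. The covariance bound of Assumption 4.1 thus holds under either structural condition, and $\mathrm E[\mathcal D_1^2]\le(M+1)\Gamma^{2k}/n$.

**Case 1: the outcome model is correct.** Then $\mathcal D_2=0$.

**Case 2: the propensity model is correct.** Put $s=\lceil k(1+\lambda^{-1}\log\Gamma)\rceil$. Choose an expansion of $g_i$ whose weighted sum of norms is at most $C$, and let $g_i'$ keep the terms with $|S|\le s$. Replacing $g_i$ by $g_i'$ changes $\mathcal D_2$ by at most $C\Gamma^ke^{-\lambda s}\le Ce^{-\lambda k}$.

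We now use conditional centering, as in Comets and Janžura (1998). Let
$$X_i=w_{i,k}g_i'(\mathbf A),\qquad\bar X_i=\mathrm E[X_i\mid\mathbf A_{-\mathcal N(i;s)}].$$
Every $U$ in (6) lies in $\mathcal N(i;s)$. By (1), $\bar X_i=\mathrm E[Q_{i,k}g_i'(\mathbf A)\mid\mathbf A_{-\mathcal N(i;s)}]$. Lemma A.1 then gives $|\bar X_i-g_i'(\mathbf a)|\le Ce^{-\kappa k}$.

By (M), $X_i-\bar X_i$ involves only the treatments in $\mathcal N(i;s+1)$. It has mean zero given the treatments outside $\mathcal N(i;s)$. These differences are therefore uncorrelated whenever $d(i,j)>2s+1$, so their average has second moment at most $C\Gamma^{2k}\Delta^{2s}/n$.

**Conclusion.** In both cases,
$$\mathrm E|\mathcal D_1+\mathcal D_2|\le C\big(e^{-\kappa k}+\Gamma^k\Delta^sn^{-1/2}\big).$$
Since $k^2\Gamma^k\Delta^s\le Ce^{\tau k}$, the choice $k=k_n$ proves both assertions of the theorem.

The coverage statement in the corollary follows at once, as does the rate of $\widetilde\mu^\dagger$. If $\widetilde\mu-\mu_n=O_p(n^{-1/2})$, then $\widetilde\mu-\widehat\mu_{k_n}=O_p(n^{-\gamma})$. Hence $\widetilde\mu\in\mathcal I_n$ with probability tending to one. ∎

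### A.6 Proof of Theorem 4.3

We use the notation and Lemmas A.2–A.3 of Section A.8. Put $N=n^{c_1}$ and
$$c_0=\frac{c_1}{1+\log\Gamma+\log\Delta+\zeta}.$$

Apply (16) to the working outcome law with $g=Y_i$. This shows that the matrix with entries $\delta_j(m_i(\cdot\,;\theta))$ has bounded $\|\cdot\|_\zeta$-norm. Since $w_{i,k}$ involves only $\mathcal N(i;k)$, the matrix with entries $\delta_j(W_{i,k}(\vartheta))$ has norm at most $C(\Gamma\Delta e^\zeta)^k\le CN$.

Let $\bar W(\vartheta)=n^{-1}\sum_iW_{i,k}(\vartheta)$. By (15), its standard deviation is at most $CNn^{-1/2}$ for every $\vartheta$. By (13), its first two derivatives are bounded by $CN$. Each partial derivative at $\vartheta_n$ is thus within $CNn^{-1/4}$ of the difference quotient with step $n^{-1/4}$, and that quotient has standard deviation at most $CNn^{-1/4}$. Hence
$$\partial_\vartheta\bar W(\vartheta_n)=G_n+O_p(Nn^{-1/4}),\qquad|G_n|\le CN.$$

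Taylor expansion and Assumption 4.3(ii) now give
$$
\widehat\mu_k=\frac1n\sum_iF_i+O_p(Nn^{-3/4}),\qquad F_i=W_{i,k}(\vartheta_n)+G_n^\top\mathrm{IF}_i.
$$
The remainder is $o_p(n^{-1/2})$, because $c_1\le1/8$. The matrix $(\delta_j(F_i))$ has norm at most $CN$. Thus (15) gives $\Lambda_n\le CN^2\le Cn^{1/4}$, and Lemma A.3 applies. By Theorem 4.1, $b_n=\mathrm E[\bar W(\vartheta_n)]-\mu_n$ has the stated properties. This proves (i).

For $M\le1$, the constant $c_0$ does not depend on $M$. For $M\le e^{-6\Delta(\Delta+1)}$, (5) gives $\lambda\ge3$ and $\kappa=\log(1/M)/\{4\Delta(\Delta+1)\}$. Choose $M_0$ in this range so that $\kappa c_0\ge1$ whenever $M\le M_0$. Then $b_n=O(1/n)$, which proves (ii).

For (iii), repeat the argument with (3). The derivatives and matrix norms are now bounded by constants, and the bias is exactly zero by (1). ∎

### A.7 Proof of Theorem 4.4

**Part (i).** Theorem 4.2 gives $\gamma^*\ge\gamma$. If $M\le e^{-6\Delta(\Delta+1)}$, then $\lambda\ge3$, so $\tau\le C_\Delta\log(1/\epsilon)$. The identity $1/\gamma-2=4\tau/\lambda$ and (5) give the last inequality of the display.

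For the lower bound, take a path. Put $\beta=\min\{M,1\}/4$ and $\omega=\tanh\beta$. By Proposition 3.1, every model (4) on the path with $|J_{ij}|\le\beta$ has influence sums at most $2\beta e^{2\beta}\le M$.

Let $k$ be the least integer with $n(\epsilon\omega^2)^k\le1/8$. Form $n_0=\lfloor n/k\rfloor$ blocks of $k$ consecutive units. In a block labeled $1,\dots,k$, choose signs $s_0,\dots,s_{k-1}$ and set
$$h_1=\beta s_0,\qquad J_{j,j+1}=\beta s_jz_jz_{j+1}\quad(1\le j<k).$$
All other fields and couplings are zero. The outcome law of the block is
$$
2^{-k}(1+\omega s_0y_1)\prod_{j=1}^{k-1}(1+\omega s_jz_jz_{j+1}y_jy_{j+1}).
$$

Under the prior $\Pi_\pm$, the signs are uniform subject to $s_0\cdots s_{k-1}=\pm1$, independently across blocks. Every product over a nonempty proper subset of the signs has mean zero. The mixture law of a block is therefore
$$2^{-k}(1\pm\omega^kz_1\cdots z_k\,y_k).$$
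The two mixtures differ only when the whole block is treated. Their Kullback–Leibler divergence for the full data is
$$
n_0\,\epsilon^k\omega^k\log\frac{1+\omega^k}{1-\omega^k}\le4n(\epsilon\omega^2)^k\le\frac12.
$$
By Pinsker's inequality, their total variation distance is at most $1/2$.

Within a block, $m_j(\mathbf 1)=\omega^js_0\cdots s_{j-1}$. Under $\Pi_\pm$, the variable $n\mu_n$ thus has mean $\pm n_0\omega^k$ and variance $n_0\sum_{j=1}^{k-1}\omega^{2j}\le n_0$. Minimality of $k$ gives $n_0\omega^{2k}\ge\epsilon^{-k}/(Ck)\to\infty$. By Chebyshev's inequality, $\pm\mu_n\ge n_0\omega^k/(2n)$ with $\Pi_\pm$-probability tending to one.

The sign of any estimator is a test between the two mixtures, so its two error probabilities sum to at least $1/2$. For large $n$, it follows that
$$
\mathcal R_n\ge\frac{n_0\omega^k}{10n}\ge\frac{n^{-\gamma_1}}{C\log n},\qquad\text{where }\frac1{\gamma_1}=2+\frac{\log(1/\epsilon)}{\log(1/\omega)}.
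$$
Hence $\gamma^*\le\gamma_1<1/2$. For $M\le1/5$ we have $\omega\ge M/5\ge M^2$, which gives the first inequality of the display.

**Part (ii).** Take $\Delta$-regular graphs that converge locally to the $\Delta$-regular tree and whose edge expansion is bounded away from zero. Random regular graphs provide such a sequence, since $\Delta\ge3$ here. Write $\bar Y=n^{-1}\sum_iY_i$, and let $\mathrm P_0$ be the outcome law with $\theta=0$.

Montanari, Mossel and Sly (2012, Theorem 2.4(II) and Lemma 4.1) prove two facts for such graphs when $(\Delta-1)\tanh\beta>1$. First, $\mathrm P_0(\cdot\mid\bar Y>0)$ converges locally to the plus Ising measure on the tree, whose magnetization is positive. Second, $\mathrm P_0(\bar Y=0)\to0$. Together with spin symmetry, these give $\liminf\mathrm E_0[\bar Y^2]>0$.

Now take $\theta=\pm1/n$. For every $\mathbf z$, the likelihood ratio of the two outcome laws lies in $[e^{-4},e^4]$. The error probabilities of any test therefore sum to at least $e^{-4}$. The two targets are
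$$
\mu_n=\pm\frac{\mathrm E_0[\bar Y\sinh\bar Y]}{\mathrm E_0[\cosh\bar Y]},
$$
and their absolute value is at least $\mathrm E_0[\bar Y^2]/\cosh1$. A uniformly consistent estimator would give a consistent test, which is a contradiction. ∎

### A.8 Technical Lemmas and Their Proofs

**Lemma A.1.** There are $C$ and $\kappa\in(0,\lambda]$, depending only on $\lambda$, such that
$$\sup_{\mathbf z}|Q_{i,k}f(\mathbf z)-f(\mathbf a)|\le Ce^{-\kappa k}\|f\|_{i,\lambda}.$$
If $\lambda\ge3$, we may take $\kappa=\lambda/2$.

*Proof.* By linearity, it suffices to take $f$ depending only on $\mathbf z_S$, with $S\in\mathcal C_i$ and $\|f\|_\infty\le1$, and to bound the error by $Ce^{-\kappa k}e^{\lambda|S|}$. For such $f$, we have $\nabla_Tf=0$ unless $T\subseteq S$. Also $|\nabla_Tf|\le2^{|T|}$ and $\sum_{T\subseteq S}\nabla_Tf=f(\mathbf a)$.

*Case 1: $\lambda\ge3$.* If $|S|\le k$, all subsets of $S$ lie in $\mathcal T_{i,k}$ and the error is zero. Otherwise the error is at most $\sum_{T\subseteq S}2^{|T|}=3^{|S|}\le e^{-\lambda k/2}e^{\lambda|S|}$.

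*Case 2: $\lambda<3$.* Put $h=\lambda/5$. On the closed unit disc, $-h\log2\le\operatorname{Re}\phi\le1$ and $|\operatorname{Im}\phi|\le h\pi/2$. Hence
$$|\phi|+|1-\phi|\le1+(2\log2+\pi)h<e^\lambda.$$
By continuity, there is $\varrho=\varrho(\lambda)>1$ such that $\phi$ is analytic and $|\phi|+|1-\phi|\le e^\lambda$ on the closed disc of radius $\varrho$.

Suppose $|S|\le k$, and let
$$
F(x)=\prod_{j\in S}\{(1-x)I+xR_{\{j\}}\}f(\mathbf z)=\sum_{T\subseteq S}x^{|T|}\nabla_Tf(\mathbf z).
$$
Then $F(\phi(1))=f(\mathbf a)$, and $|F\circ\phi|\le e^{\lambda|S|}$ on that disc. The sum of the Taylor coefficients of $\phi^t$ through order $\ell$ is $q_t$. The corresponding sum for $F\circ\phi$ is therefore $Q_{i,k}f(\mathbf z)$. Cauchy's estimate bounds the error by $e^{\lambda|S|}\varrho^{-\ell}/(\varrho-1)$.

Suppose $|S|>k$. Since $q_t=0$ for $t>\ell$,
$$
|Q_{i,k}f|\le\sum_{t\le\ell}\binom{|S|}t2^t\le\Big(\frac4\lambda\Big)^\ell\Big(1+\frac\lambda2\Big)^{|S|}\le e^{\lambda k/4}e^{\lambda|S|/2}\le e^{-\lambda k/4}e^{\lambda|S|}.
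$$
The same bound holds for $|f(\mathbf a)|$. Take $\kappa=\min\{\lambda/4,\ \lambda^2(\log\varrho)/16\}$. ∎

The remaining lemmas use Assumptions 2.3, 3.1, 3.2 and 4.3(i). Put
$$\bar M=\max\{M,M',1\},\qquad\bar r=\lceil4\bar M\rceil,\qquad\zeta=(\log2)/\bar r.$$
For a nonnegative matrix $\Psi$, let $\|\Psi\|_\zeta$ be the largest row or column sum of $(\Psi_{ij}e^{\zeta d(i,j)})$, with $0\cdot\infty=0$. This norm is submultiplicative. Let $I_s$ be the matrix with entries $1\{d(i,j)\le s\}$.

For a bounded function $g$ of $(\mathbf A,\mathbf Y)$, let $\delta_j(g)$ be the supremum of its change when $(A_j,Y_j)$ changes. Write $\delta(g)$ for the row vector of these numbers. Let $\mathcal F_t$ be generated by the first $t$ of $A_1,\dots,A_n,Y_1,\dots,Y_n$, and let $v(t)$ be the unit to which the $t$th variable belongs. The next lemma is a comparison inequality in the style of Dobrushin (1970).

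**Lemma A.2.** There is a nonnegative matrix $\Xi$ with $\|\Xi\|_\zeta\le C$ such that, for all $g$ and $t$,
$$\delta(\mathrm E[g\mid\mathcal F_t])\le\delta(g)\,\Xi.\tag{14}$$
Consequently,
$$\mathrm{Var}(g)\le Cn\max_j\delta_j(g)^2.\tag{15}$$

*Proof.* Write $g_D=\mathrm E[g\mid\mathbf A,\mathbf Y_D]$. Let $b_j$ be the supremum, over all $D\ni j$, of the change in $g_D$ when $y_j$ changes.

Fix such a $D$ and a radius $s\in\{1,\dots,\bar r\}$. List $\Sigma=\mathcal N^\partial(j;s)\setminus D$ as $v_1,\dots,v_p$. By (M), given $\mathbf A$ and $\mathbf Y_{D\cup\Sigma}$, the remaining outcomes inside and outside the sphere are independent. The law of those outside does not involve $y_j$. Changing $y_j$ therefore changes $g_{D\cup\Sigma}$ by at most $(\delta(g)I_{\bar r})_j$.

Write $g_D=P_1\cdots P_p\,g_{D\cup\Sigma}$, where $P_t$ is the conditional law of $Y_{v_t}$ given $\mathbf A$, $\mathbf Y_D$ and the earlier outcomes in the list. Let $P_t'$ be the same law after $y_j$ is changed. Replacing every $P_t$ by $P_t'$, with the integrand held fixed, changes the integral by
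$$\sum_tP_1'\cdots P_{t-1}'(P_t'-P_t)\,g_{D\cup\{v_1,\dots,v_t\}}.$$
This is at most $\sum_tb_{v_t}c_{v_tj}$ in absolute value.

Adding the two bounds and averaging over $s$ gives
$$b\le\delta(g)I_{\bar r}+b\,\Theta,\qquad\Theta_{vj}=c_{vj}1\{d(v,j)\le\bar r\}/\bar r.$$
Since $\|\Theta\|_\zeta\le2\bar M/\bar r\le1/2$, iteration gives $b\le\delta(g)\Xi^Y$, where $\Xi^Y=I_{\bar r}\sum_{m\ge0}\Theta^m$.

To change $z_j$, repeat the argument for arbitrary $D$ with $\Sigma=\mathcal N(j;1)\setminus D$. By (M), $g_{D\cup\Sigma}$ changes by at most $\delta_j(g)$. Each $P_t$ changes by at most one in total variation distance. The total change is at most $\delta_j(g)+(bI_1)_j$. Thus, for every $D$,
$$
\delta(g_D)\le\delta(g)\,\Xi_1,\qquad\Xi_1=I+\Xi^Y+\Xi^YI_1.\tag{16}
$$

Now apply the first argument to the treatment law and the function $g_\emptyset$. It gives a matrix $\Xi^A$ of bounded norm with $\delta(\mathrm E[g\mid\mathbf A_D])\le\delta(g)\Xi_1\Xi^A$. Hence (14) holds with $\Xi=\Xi_1+\Xi_1\Xi^A$.

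The $t$th martingale increment of $g$ is bounded by $(\delta(g)\Xi)_{v(t)}\le C\max_j\delta_j(g)$. Summing the $2n$ squared bounds proves (15). ∎

**Lemma A.3.** There is $c_1\in(0,1/8]$, depending only on $(\Delta,\bar M)$, with the following property. Let $F_1,\dots,F_n$ be bounded functions with $\|(\delta_j(F_i))_{ij}\|_\zeta\le Cn^{c_1}$ and $\mathrm{Var}(\sum_iF_i)\ge n/C$. Then the standardized sum $\sum_iF_i$ converges in distribution to $N(0,1)$.

*Proof.* Put $N=n^{c_1}$ and $\Psi=(\delta_j(F_i))_{ij}\,\Xi$, so that $\|\Psi\|_\zeta\le CN$. Let
$$X_{ti}=\mathrm E[F_i\mid\mathcal F_t]-\mathrm E[F_i\mid\mathcal F_{t-1}],\qquad X_t=\sum_iX_{ti}.$$
By (14), $|X_{ti}|\le\Psi_{i,v(t)}$ and $\delta_j(X_{ti})\le2\Psi_{ij}$. In particular, $|X_t|\le CN=o(\sqrt n)$.

Set $s_1=\lceil3\zeta^{-1}\log N\rceil$ and $s_2=\lceil s_1(1+\zeta^{-1}\log\Delta)\rceil$. Form $X_t'$ from $X_t$ in two steps. First drop the terms with $d(i,v(t))>s_1$. Then, in each remaining term, fix the variables farther than $s_2$ from $i$ at arbitrary values. We have
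$$
|X_t-X_t'|\le CNe^{-\zeta s_1}+C\Delta^{s_1}Ne^{-\zeta s_2}\le CN^{-2},
$$
so $|X_t^2-(X_t')^2|\le C/N$.

Each $X_t'$ involves only $\mathcal N(v(t);s_1+s_2)$. Hence
$$\max_j\delta_j\Big(\sum_t(X_t')^2\Big)\le CN^2\Delta^{s_1+s_2}\le CN^{c_2},$$
where $c_2$ depends only on $(\Delta,\zeta)$. Take $c_1=\min\{1/8,1/(4c_2)\}$. Then (15) gives $\mathrm{Var}(\sum_t(X_t')^2)=o(n^2)$, and so
$$\sum_tX_t^2=\mathrm{Var}\Big(\sum_iF_i\Big)+o_p(n).$$

After standardization, the martingale increments are bounded by a deterministic sequence tending to zero, and the sum of their squares tends to one in probability. These conditions imply convergence to $N(0,1)$ by McLeish (1974, Theorem 2.3). ∎

## References

Anand, K. and Jerrum, M. (2022). Perfect sampling in infinite spin systems via strong spatial mixing. *SIAM Journal on Computing*, 51.

Barvinok, A. (2016). *Combinatorics and Complexity of Partition Functions*. Springer.

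Bhattacharya, S. and Sen, S. (2024). Causal effect estimation under network interference with mean-field methods. arXiv:2407.19613.

Bhattacharya, S. and Sen, S. (2025). Causal inference under interference: computational barriers and algorithmic solutions. arXiv:2512.08252.

Comets, F. and Janžura, M. (1998). A central limit theorem for conditionally centred random fields with an application to Markov fields. *Journal of Applied Probability*, 35.

Cortez-Rodriguez, M., Eichhorn, M. and Yu, C. L. (2023). Exploiting neighborhood interference with low-order interactions under unit randomized design. *Journal of Causal Inference*, 11.

Dobrushin, R. L. (1970). Prescribing a system of random variables by conditional distributions. *Theory of Probability and Its Applications*, 15.

Faridani, S. and Niehaus, P. (2022). Linear estimation of global average treatment effects. arXiv:2209.14181.

Kandiros, V., Harshaw, C. and Sävje, F. (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.

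Leung, M. P. (2022a). Causal inference under approximate neighborhood interference. *Econometrica*, 90.

Leung, M. P. (2022b). Rate-optimal cluster-randomized designs for spatial interference. *Annals of Statistics*, 50.

Leung, M. P. and Loupos, P. (2022). Graph neural networks for causal inference under network confounding. arXiv:2211.07823.

Li, L. and Liu, W. (2026). Localized doubly robust estimation and inference for longitudinal causal effects under network interference. arXiv:2612.07015.

Liu, J., Zhang, D. and Tchetgen Tchetgen, E. J. (2025). Auto-doubly robust estimation of causal effects on a network. arXiv:2506.23332. Numbering follows the version whose Section 3 is titled "The Markov Properties for Network Data."

McLeish, D. L. (1974). Dependent central limit theorems and invariance principles. *Annals of Probability*, 2.

Montanari, A., Mossel, E. and Sly, A. (2012). The weak limit of Ising models on locally tree-like graphs. *Probability Theory and Related Fields*, 152. Numbering follows arXiv:0912.0719.

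Mossel, E. and Sly, A. (2013). Exact thresholds for Ising–Gibbs samplers on general graphs. *Annals of Probability*, 41.

Ogburn, E. L., Sofrygin, O., Díaz, I. and van der Laan, M. J. (2024). Causal inference for social network data. *Journal of the American Statistical Association*, 119.

Patel, V. and Regts, G. (2017). Deterministic polynomial-time approximation algorithms for partition functions and graph polynomials. *SIAM Journal on Computing*, 46.

Shao, S. and Shi, K. (2026). Coupling independence implies zero-freeness. arXiv:2610.12456.

Shao, S. and Sun, Y. (2021). Contraction: a unified perspective of correlation decay and zero-freeness of 2-spin systems. *Journal of Statistical Physics*, 185.

Tchetgen Tchetgen, E. J., Fulcher, I. R. and Shpitser, I. (2021). Auto-g-computation of causal effects on a network. *Journal of the American Statistical Association*, 116.

Weitz, D. (2006). Counting independent sets up to the tree threshold. *Proceedings of the 38th ACM Symposium on Theory of Computing*.
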